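# On the Learnability of Graded Theories Beyond the Minimum Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persia and Ozaki showed that polynomial time learnability with membership and equivalence queries passes from a classical logic to its possibilistic extension, where certainty degrees are combined by the minimum. We ask which other t-norms have this property, and we give a complete answer. The minimum is the only t-norm that preserves learnability for all languages. For languages closed under conjunction, a t-norm preserves learnability exactly when it has *finite breadth*, meaning that every product is already attained by boundedly many of its factors. Infinite breadth makes even conjunctions of atoms hard to learn, so the minimum is the only continuous t-norm under which graded Horn formulas are learnable in polynomial time. In contrast, theories that grade individual Horn clauses are learnable under every efficiently computable t-norm. Transfer also fails for probabilistic logic. All lower bounds are unconditional.

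## 1 Introduction

Knowledge obtained from experts or from data is seldom certain, and a common response is to attach a number to each formula. One must then decide how the numbers of several premises determine the number of a conclusion. Possibilistic logic takes their minimum [Dubois et al., 1994]. Other formalisms let doubt accumulate.

**Example 1.** An engineer has two reports, each with certainty 0.9. One says that a valve is open and a pump is running. The other says that a tank is full. The conjunction of the three facts has certainty 0.9 under the minimum rule, 0.81 if certainties are multiplied, and 0.8 if doubts are added. The conjunction of the first two facts has certainty 0.9 under all three rules, because it rests on one report. Under the last two rules, someone who wants to reconstruct the engineer's knowledge must therefore discover which facts belong together. ◁

Angluin's [1988] exact learning model formalises such a reconstruction. A learner may ask whether a statement follows from the target theory (a *membership query*). It may also propose a theory and obtain a counterexample if the proposal is wrong (an *equivalence query*). Persia and Ozaki [2020] proved that, under a mild condition, possibilistic degrees preserve polynomial time learnability in this model. Is that a fact about graded knowledge in general, or does it single out possibility theory? This question does not seem to have been considered.

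We keep the syntax of possibilistic theories and replace the minimum by an arbitrary efficiently computable t-norm. Our main result (Theorem 13) has two parts. Learnability is preserved for all languages only by the minimum. It is preserved for all conjunction-closed languages precisely by the t-norms of finite breadth. These include the nilpotent minimum and the Łukasiewicz rule on a fixed finite scale, but no continuous t-norm other than the minimum.

For propositional Horn logic, the outcome depends on a choice that is immaterial in possibilistic logic. If conjunctions of clauses carry degrees, finite breadth is necessary (Theorem 7). If only single clauses do, every such t-norm admits a polynomial time learner (Theorem 8). We also show that transfer fails when degrees are lower bounds on probabilities (Theorem 9).

**Related Work.** The closest work is that of Persia and Ozaki [2020]. From it we take the setting, the binary search for degrees, and the idea of running several copies of a classical learner. Classical Horn theories are learnable by results of Angluin et al. [1992] and Frazier and Pitt [1993]. Graded inference with t-norms is long established [Pavelka, 1979; Klement et al., 2000] and is related to semiring provenance [Bourgaux et al., 2023]. For conjunctions of atoms under the product, a degree encodes the cost of a weighted set cover. Query learning of other set functions has been studied in preference elicitation [Blum et al., 2004; Lahaie and Parkes, 2004].

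Our adversaries follow a pattern used by Konev et al. [2018] for the description logic $\mathcal{EL}$. Part of the target is concealed from membership queries, and counterexamples are drawn from a large supply of consequences that do not mention it. The term *breadth* is borrowed from lattice theory.

Section 2 fixes the definitions. Section 3 treats particular languages, and Section 4 gives the general reduction and the classification.

## 2 Basics

### 2.1 Graded Theories

Let $D$ be the set of finite decimals in $[0,1]$. A *valuation* is a non-zero element of $D$. A *calculus* is a t-norm $\otimes$ on $D$, that is, an associative, commutative and monotone operation with neutral element 1, for which the product of a list is computable in time polynomial in the size of the list. Note that $x\otimes y\le\min(x,y)$. We call $x$ *idempotent* if $x\otimes x=x$.

A *language* $\Lambda$ is a set of propositional formulas or first-order sentences. It is *conjunction-closed* if $\varphi,\psi\in\Lambda$ implies $\varphi\wedge\psi\in\Lambda$. A *graded knowledge base* (KB) over $\Lambda$ is a finite set $t$ of pairs $(\varphi,\alpha)$, where $\varphi\in\Lambda$ and $\alpha$ is a valuation. For $s\subseteq t$, let $s^*$ be the set of formulas in $s$. The *weight* $w(s)$ is the $\otimes$-product of the valuations of the members of $s$, with $w(\emptyset)=1$. Define
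$$\mathrm{val}(\varphi,t)=\max\{w(s)\mid s\subseteq t,\ s^*\models\varphi\},$$
where $\max\emptyset=0$. We write $t\models(\varphi,\alpha)$ if $\alpha\le\mathrm{val}(\varphi,t)$. Thus a premise is charged once, however often a proof uses it. For $\otimes=\min$ this is possibilistic entailment [Dubois et al., 1994].

**Lemma 2.** If $\{\varphi_1,\dots,\varphi_l\}\models\varphi$, then $\mathrm{val}(\varphi,t)\ge\mathrm{val}(\varphi_1,t)\otimes\dots\otimes\mathrm{val}(\varphi_l,t)$.

*Proof.* We may assume that all factors are positive. Take the union of subsets of $t$ attaining them, and use $w(s\cup s')=w(s)\otimes w(s'\setminus s)\ge w(s)\otimes w(s')$. ∎

In particular, if $t$ entails every member of a graded KB $h$, then it entails every consequence of $h$.

The *breadth* of $\otimes$ is the least $r$ such that every finite list over $D$ has a sublist of at most $r$ entries with the same product. It is infinite if there is no such $r$.

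**Example 3.** The minimum has breadth 1. The *nilpotent minimum*, which is $\min(x,y)$ if $x+y>1$ and 0 otherwise, has breadth 2, since the two smallest entries determine the product. The ordinary product and the *Łukasiewicz* calculus $\max(0,x+y-1)$ have infinite breadth. If the latter first rounds its arguments down to $d$ digits whenever both are below 1, it becomes a calculus of breadth $10^d$. ◁

A calculus is *continuous* if it is the restriction of a continuous t-norm on the real unit interval.

**Lemma 4.** Let $\otimes$ be a calculus.

1. If every element of $D$ is idempotent, then $\otimes=\min$.
2. If $\otimes$ is continuous and has finite breadth, then $\otimes=\min$.
3. If the breadth exceeds $k\ge1$, there are valuations $\alpha_1,\dots,\alpha_k$ whose product $\alpha$ satisfies $\alpha\otimes\alpha_i<\alpha$ for all $i$.

*Proof.* For Point 1, if $x\le y$ then $x=x\otimes x\le x\otimes y\le x$.

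For Point 2, let $r$ be the breadth and write $x^j$ for $\otimes$-powers. For $x\in D$ we have $x^{r+1}=x^j$ for some $j\le r$, and hence $x^{r+1}=x^r$. By continuity this holds on all of $[0,1]$, so every $x^r$ is idempotent. The continuous map $x\mapsto x^r$ fixes 0 and 1, so it is onto. Now apply Point 1.

For Point 3, call a list *irredundant* if deleting any entry changes its product. Sublists of irredundant lists are irredundant. Take a list witnessing that the breadth exceeds $k$. A shortest sublist with the same product is irredundant and has more than $k$ entries. So there is an irredundant list $\alpha_1\le\dots\le\alpha_{k+1}$. The product $\alpha$ of its first $k$ entries satisfies $\alpha\otimes\alpha_i\le\alpha\otimes\alpha_{k+1}<\alpha$. In particular, $\alpha$ and all $\alpha_i$ are positive. ∎

### 2.2 Learnability

In the *learning framework* $\mathfrak F(\Lambda)$, the examples are the formulas of $\Lambda$, and targets and hypotheses are finite subsets of $\Lambda$. In its extension $\mathfrak F_\otimes(\Lambda)$, the examples are pairs $(\varphi,\alpha)$ with $\varphi\in\Lambda$, and targets and hypotheses are graded KBs over $\Lambda$.

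A *learner* is a deterministic algorithm that receives a finite signature $\Sigma$ containing the symbols of an unknown target $t$. A membership query asks whether $t$ entails an example. An equivalence query submits a hypothesis $h$. The answer is 'yes' if $h$ and $t$ entail the same examples, and otherwise it is an arbitrary example entailed by just one of them. The learner halts when it obtains 'yes'.

A framework is *polynomial time learnable* if it has a learner whose running time is at every moment polynomially bounded in $|\Sigma|+|t|+|e|$, where $e$ is the largest counterexample received so far. It is in PTimeL if, in addition, its entailment problem is decidable in polynomial time.

**Remark 1.** Like Persia and Ozaki [2020, Remark 1], we work with *positive* counterexamples, that is, consequences of the target. We make this part of the model: a hypothesis is submitted only after membership queries have *confirmed* each of its members. Equivalently, one may allow all hypotheses and count only positive counterexamples in the time bound, since a rejected member can serve as a negative counterexample. The convention prevents a learner from gaining time by submitting long false formulas.

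A *Horn clause* has the form $B\to y$, where $B$ is a finite set of atoms and the *head* $y$ is an atom or $\bot$. Let $\Lambda_{\rm cl}$ be the language of Horn clauses. Let $\Lambda_{\rm H}$ be the language of *Horn formulas*, which are conjunctions of Horn clauses, and let $\Lambda_\wedge\subseteq\Lambda_{\rm H}$ be the language of conjunctions of atoms.

Frazier and Pitt [1993] learn Horn theories from entailed clauses in time polynomial in the number of atoms and the size of the target. So $\mathfrak F(\Lambda_{\rm cl})$ is in PTimeL. The same holds for $\mathfrak F(\Lambda_{\rm H})$, because from a counterexample one can select a clause that the hypothesis does not entail.

**Lemma 5.** To prove that $\mathfrak F_\otimes(\Lambda)$ is polynomial time learnable, one may assume that the learner can compute $\mathrm{val}(\varphi,t)$ for any $\varphi\in\Lambda$.

*Proof.* Suppose a bound $N\ge|t|$ is known. Since products are computable in polynomial time, $\mathrm{val}(\varphi,t)$ has polynomially many digits in $N$. A binary search with membership queries finds it.

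Without such a bound, try $N=1,2,4,\dots$ in turn. Abandon a run when it exceeds the time bound for targets of size $N$, cannot continue, or fails to confirm a hypothesis. Some run with $N\le 2|t|+1$ obtains 'yes'. ∎

## 3 Learnability Results

In each lower bound below, an adversary answers the queries and never accepts a hypothesis. We show that its answers remain correct for some target for superpolynomially many steps. The arguments count only queries and their sizes, so they need no complexity assumption.

We begin with one language that separates the minimum from every other calculus.

**Theorem 6.** There is a propositional language $\Lambda_0$ such that $\mathfrak F(\Lambda_0)$ is in PTimeL, but $\mathfrak F_\otimes(\Lambda_0)$ is not polynomial time learnable for any $\otimes\ne\min$.

*Proof.* For each $n\ge2$ take a separate set of atoms $\Sigma_n=\{c\}\cup\{a_{i,0},a_{i,1}\mid 1\le i\le n\}$. The language $\Lambda_0$ consists, for each $n$, of these atoms, their conjunction $u$, and the formulas
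$$f_x=c\wedge\bigwedge_i a_{i,x_i},\qquad g_x=c\wedge\bigvee_i a_{i,1-x_i}\qquad(x\in\{0,1\}^n).$$

A finite $K\subseteq\Lambda_0$ is equivalent to a set $S$ of atoms together with the disjunctions occurring in its members $g_x$. A set of positive clauses entails a positive clause iff it contains a subclause of it. Hence entailment is tractable, and the atoms entailed by $K$ are those of $S$. Moreover, every consequence of $K$ in $\Lambda_0$ that does not follow from $S$ is a member $g_x$ of $K$. A learner can thus find $S$ by membership queries and then add each counterexample to its hypothesis.

Now let $\otimes\neq\min$. By Lemma 4 there is $\alpha$ with $\delta:=\alpha\otimes\alpha<\alpha$. Consider the targets
$$t_x=\{(a,\alpha)\mid a\in\Sigma_n\}\cup\{(f_x,\alpha),(u,\delta)\},$$
omitting the last member if $\delta=0$. Subsets with two or more members have weight at most $\delta$. So the value in $t_x$ is $\alpha$ for the atoms, for $f_x$, and for each $g_y$ with $y\ne x$. It is $\delta$ for the other formulas over $\Sigma_n$, and 0 for the rest of $\Lambda_0$.

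The adversary answers as if the atoms and all $g_y$ over $\Sigma_n$ had value $\alpha$, the formulas $u$ and $f_y$ had value $\delta$, and all others had value 0. A subset of a confirmed hypothesis with weight at least $\alpha$ has at most one member, whose formula is an atom or some $g_z$. So the hypothesis entails $(g_y,\alpha)$ only if it contains this pair. If it has fewer than $2^n$ members, the adversary returns a missing pair $(g_y,\alpha)$.

Each answer is wrong for at most one $t_x$. Hence fewer than $2^n$ steps do not suffice, although signature, targets and counterexamples have size polynomial in $n$. ∎

The language $\Lambda_0$ prevents the learner from assembling $f_x$ one atom at a time. When the breadth is infinite, even unrestricted conjunctions do not help.

**Theorem 7.** Let $\Lambda_\wedge\subseteq\Lambda\subseteq\Lambda_{\rm H}$. If $\otimes$ has infinite breadth, then $\mathfrak F_\otimes(\Lambda)$ is not polynomial time learnable.

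*Proof.* We identify a set of atoms with its conjunction. For a Horn formula $\varphi$, let $X(\varphi)$ be the set of heads of its non-tautological clauses. A set $S$ of atoms entails $\varphi$ iff $X(\varphi)\subseteq S$. Indeed, if $y\notin S\cup B$, then the world making exactly $S\cup B$ true falsifies $B\to y$.

Fix $k,n\ge2$, and take $\alpha_1,\dots,\alpha_k$ and $\alpha$ from Point 3 of Lemma 4. Indices $i$ are read modulo $k$. For each $i$, the signature $\Sigma$ has $n$ atoms $a_{i,1},\dots,a_{i,n}$, called *tags of type $i$*, and a set $U_i$ of $n^2$ further atoms arranged in an $n\times n$ grid.

For $P=(P_1,\dots,P_k)$ with $P_i\subseteq U_i$, the target $t_P$ consists of all pairs
$$(\{a_{i,j}\}\cup L\cup R,\ \alpha_i)$$
such that

- $R$ is either $P_i$, or $U_i$ with one row removed;
- $L$ is either $U_{i-1}\setminus P_{i-1}$, or $U_{i-1}$ with one column removed.

We say that such a member has type $i$. The sets with a row or column removed will conceal $P$. They cannot replace it, because every row meets every column.

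A *plan* $\sigma$ is a finite multiset of tags. Let $\sigma_i$ be its number of tags of type $i$, counted with multiplicity. Its weight is the product with $\sigma_i$ factors $\alpha_i$ for each $i$. We say that $\sigma$ *covers* $X$ if $X\subseteq\Sigma$, every tag of $X$ occurs in $\sigma$, and for each $i$ at least one of the following holds:

- (a) $X\cap U_i=\emptyset$;
- (b) $\sigma_i\ge1$ and $X$ is disjoint from some row of $U_i$;
- (c) $\sigma_{i+1}\ge1$ and $X$ is disjoint from some column of $U_i$;
- (d) $\sigma_i+\sigma_{i+1}\ge2$.

The adversary *accepts* a membership query $(\varphi,\beta)$ iff some plan of weight at least $\beta$ covers $X(\varphi)$. This rule does not depend on $P$.

**Claim 7.1.** An accepted query is entailed by every $t_P$. A rejected query is entailed by $t_P$ for at most a fraction $2k\,2^{-n}$ of all $P$.

*Proof.* Let $X=X(\varphi)$, and suppose $\sigma$ covers $X$. For each occurrence of a tag in $\sigma$ we choose a member of $t_P$ with that tag. The parts $R$ of the members of type $i$ and the parts $L$ of the members of type $i+1$ can be chosen separately for each $i$. We choose them so that their union contains $X\cap U_i$. This is immediate in cases (a)–(c). In case (d), use $P_i$ and its complement if both types occur. Otherwise use the complements of two different rows, or of two different columns. The chosen members entail $X$, and their weight is at least that of $\sigma$.

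Now suppose $(\varphi,\beta)$ is rejected, but some $s\subseteq t_P$ has $w(s)\ge\beta$ and $s^*\models\varphi$. The tags of the members of $s$ form a plan of weight $w(s)$. It contains the tags of $X$, and $X\subseteq\Sigma$, so (a)–(d) all fail for some $i$. Since (a) and (d) fail, $s$ has exactly one member of type $i$ or $i+1$, and this member contains $X\cap U_i$.

If its type is $i$, then $X$ meets every row of $U_i$, so $X\cap U_i\subseteq P_i$. If its type is $i+1$, then $X$ meets every column, so $X\cap U_i$ is disjoint from $P_i$. In both cases $|X\cap U_i|\ge n$. For each $i$, each of these two events holds for at most a fraction $2^{-n}$ of all $P$. ∎

For $T\in\{1,\dots,n\}^k$, let $X_T=\{a_{1,T_1},\dots,a_{k,T_k}\}\cup U_1\cup\dots\cup U_k$. The $k$ tags of $X_T$ form a plan of weight $\alpha$ that covers $X_T$ by (d). So every $t_P$ entails $(X_T,\alpha)$.

**Claim 7.2.** If all members of $h$ are accepted and $h\models(X_T,\alpha)$, then $h$ has a member $(\varphi,\beta)$ with $X(\varphi)=X_T$.

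*Proof.* Take $g\subseteq h$ with $w(g)\ge\alpha$ and $g^*\models X_T$. As $X(\varphi)$ entails $\varphi$, the union of the sets $X(\varphi)$ over the members of $g$ contains $X_T$. For each member fix a plan witnessing its acceptance. The multiset sum of these plans has weight at least $\alpha$ and contains the $k$ tags of $X_T$. Any additional occurrence of a tag, say of type $i$, would lower its weight to at most $\alpha\otimes\alpha_i<\alpha$. So the plans partition these $k$ tags.

Suppose the tags of types $i$ and $i+1$ lie in the plans of different members, with formulas $\varphi$ and $\varphi'$ respectively. Then $X(\varphi)$ avoids a row of $U_i$, and $X(\varphi')$ avoids a column. The sets belonging to all other members avoid $U_i$. The atom where that row and column cross is then missing from the union, a contradiction.

Hence one plan contains all $k$ tags. The others are empty and cover only the empty set. The member with the non-empty plan is as required. ∎

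By Claim 7.2, the adversary can answer every confirmed hypothesis with fewer than $n^k$ members by some $(X_T,\alpha)$. By Claim 7.1, its answers to fewer than $2^n/(2k)$ membership queries are all correct for some $t_P$. So every learner needs at least
$$\min\{n^k,\ 2^n/(2k)\}$$
steps on some target. For fixed $k$, the signature, the targets and the counterexamples have size $O(n^6)$. A time bound of degree $d$ is therefore violated for $k=6d+1$ and large $n$. ∎

For the product and Łukasiewicz calculi we may take $k=n$, with $\alpha_i=0.5$ and $\alpha_i=1-10^{-n}$ respectively. This gives a lower bound of $2^n/(2n)$ on targets of size polynomial in $n$.

The proof depends on several facts sharing one valuation, as in Example 1. For Horn logic this is essential.

**Theorem 8.** For every calculus $\otimes$, the framework $\mathfrak F_\otimes(\Lambda_{\rm cl})$ is polynomial time learnable.

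*Proof.* Let $t$ be the target. Write $B+y$ for $B\cup\{y\}$ and $v(B,y)$ for $\mathrm{val}(B\to y,t)$, and put $v(B+\bot,y)=1$. By Lemma 5, the learner can compute $v$.

The learner keeps sets $K_\beta$ of clauses, initially all empty, and submits $h=\{(\varphi,\beta)\mid\varphi\in K_\beta\}$. These sets are maintained in two ways.

- Suppose $\beta$ is idempotent. Then $w(s)\ge\beta$ iff all valuations in $s$ are at least $\beta$. So queries $(\varphi,\beta)$ are classical membership queries for the set of clauses of $t$ with valuation at least $\beta$. A copy $A_\beta$ of the classical Horn learner, once started, works on this set and is paused at each equivalence query. Its current hypothesis is $K_\beta$. We call $(B\to y,\beta)$ *known* if $K_\beta\models B\to y$.
- Suppose $\beta$ is not idempotent. The learner keeps a list of pairs $(B,Y)$, where $B$ is a set of atoms and $Y$ is a set of heads. The set $K_\beta$ consists of the clauses $B\to y$ such that $(B,Y)$ is listed, $y\in Y$ and $v(B,y)\ge\beta$. We call $(B\to y,\beta)$ *known* if $K_\beta$ contains some $B'\to y$ with $B'\subseteq B$.

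In both cases $t$ entails the members of $h$, and $h$ entails every known pair. Whether a pair is known can be checked in polynomial time.

Let $(B_0\to x,\gamma)$ be a counterexample. The learner follows it through *states* $(B,\rho)$, starting at $(B_0,1)$. A *move* from $(B,\rho)$ is an element $y\in(\Sigma+\bot)\setminus B$ such that
$$\rho\otimes v(B,y)\otimes v(B+y,x)\ge\gamma .$$
Its *value* is $v(B,y)$, and it leads to $(B+y,\ \rho\otimes v(B,y))$. Every state reached satisfies $\rho\otimes v(B,x)\ge\gamma$. The move is *known* if $(B\to y,\ v(B,y))$ is known.

The learner makes known moves for as long as possible. The set $B$ never contains $x$ or $\bot$. Otherwise the clauses of the moves made would entail $B_0\to x$ with $\rho\ge\gamma$, and Lemma 2 would give $h\models(B_0\to x,\gamma)$. So after at most $|\Sigma|$ moves we reach a state $(B,\rho)$ with no known move.

**Claim 8.1.** Let $y\notin B$ and $s\subseteq t$ satisfy $s^*\models B\to y$ and $\rho\otimes w(s)\otimes v(B+y,x)\ge\gamma$. Then $s$ has a member $(C\to z,\beta')$ such that $C\subseteq B$, $z$ is a move, and $v(B,z)\ge\beta'\ge w(s)$.

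*Proof.* The world making exactly $B$ true falsifies $B\to y$. So $s$ has a member $(C\to z,\beta')$ with $C\subseteq B$ and $z\notin B$. Clearly $v(B,z)\ge\beta'\ge w(s)$. Let $s'$ be $s$ without this member. Then
$$v(B+z,x)\ge w(s')\otimes v(B+y,x).$$
This is trivial for $z=\bot$. Otherwise the removed clause holds wherever $z$ does, so $s'^*\models(B+z)\to y$, and Lemma 2 applies. Multiplying by $\rho\otimes v(B,z)\ge\rho\otimes\beta'$ shows that $z$ is a move. ∎

Applying the claim with $y=x$ and a set $s$ attaining $v(B,x)$ shows that a move exists. Let $\beta$ be the largest value of a move, and let $Y$ be the set of moves of value $\beta$. For this $\beta$ and any pair $(B',Y')$, let $W(B',Y')$ be the set of members $(C\to z,\beta)$ of $t$ with $C\subseteq B'$ and $z\in Y'$. Call $(B',Y')$ *good* if

- (i) $v(B',y)\ge\beta$ for some $y\in Y'$; and
- (ii) every $s\subseteq t$ with $w(s)\ge\beta$ and $s^*\models B'\to y$ for some $y\in Y'$ meets $W(B',Y')$.

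Good pairs have non-empty sets $W$. The pair $(B,Y)$ is good: for (ii), Claim 8.1 and the choice of $\beta$ give $\beta\ge v(B,z)\ge\beta'\ge w(s)\ge\beta$. In particular, $\beta$ occurs in $t$.

If $\beta$ is idempotent, the learner starts $A_\beta$ if it has not yet done so. If $A_\beta$ is already running, the learner passes it $B\to y$ for some $y\in Y$. This is a positive counterexample for $A_\beta$, because the move $y$ is not known.

If $\beta$ is not idempotent, the learner searches the list for $\beta$ for a pair $(B',Y')$ such that $v(B\cap B',y)\ge\beta$ for some $y\in Y\cap Y'$. If there is one, it is replaced by $(B\cap B',Y\cap Y')$. Otherwise $(B,Y)$ is appended.

**Claim 8.2.** All listed pairs are good, and their sets $W$ are pairwise disjoint. Each replacement strictly shrinks $B'$.

*Proof.* We use induction on the updates. Note that $W(B\cap B',Y\cap Y')=W(B,Y)\cap W(B',Y')$.

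A replacement satisfies (i) by construction. A set $s$ as in (ii) for the new pair meets both $W(B,Y)$ and $W(B',Y')$. Since $\beta\otimes\beta<\beta$, it has at most one member of valuation $\beta$, so it meets their intersection. Thus the new pair is good, and its set $W$ is contained in the old one. If we had $B'\subseteq B$, the clause $B'\to y$ found in the search would be in $K_\beta$, and the move $y$ would be known. So $B'$ shrinks.

If $W(B,Y)$ shares a member $(C\to z,\beta)$ with the set $W(B',Y')$ of a listed pair, then $z\in Y\cap Y'$ and $v(B\cap B',z)\ge\beta$, so the search succeeds. Hence appending preserves disjointness. ∎

At most $|t|$ valuations $\beta$ are ever used. Each list has at most $|t|$ entries, and each entry is replaced at most $|\Sigma|+|e|$ times. Each copy $A_\beta$ runs in polynomial time. Every counterexample starts or advances a copy, or updates a list. So the learner obtains 'yes' in polynomial time. ∎

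Valuations can also be read as lower bounds on probabilities, in the manner of Nilsson [1986]. In the framework $\mathfrak F_{\Pr}(\Lambda)$, a graded KB $t$ entails $(\varphi,\alpha)$ iff every probability distribution on worlds with $\Pr(\psi)\ge\beta$ for all $(\psi,\beta)\in t$ has $\Pr(\varphi)\ge\alpha$. Let $\Lambda_{\rm lin}$ consist of the conjunctions of homogeneous linear equations over $\mathrm{GF}(2)$, each stating that a sum of distinct atoms is 0.

**Theorem 9.** $\mathfrak F(\Lambda_{\rm lin})$ is in PTimeL, but $\mathfrak F_{\Pr}(\Lambda_{\rm lin})$ is not polynomial time learnable.

*Proof.* Classical entailment is membership in a linear span. A learner that collects counterexamples increases the rank of its hypothesis each time, so it receives at most $|\Sigma|$ of them.

For the lower bound, let $\varepsilon=10^{-n}$ and $Y=\{c\}\cup\{a_i,b_i\mid 1\le i\le n\}$, and take further atoms $z=(z_1,\dots,z_n)$. For an invertible $n\times n$ matrix $V$ over $\mathrm{GF}(2)$, put $v_i=(Vz)_i$. The target $t_V$ gives valuation $1-\varepsilon$ to each of the $2n+1$ equations
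$$a_i+v_i=0,\qquad b_i+v_i=0,\qquad c+v_1+\dots+v_n=0 .$$
If $t_V$ entails $(\psi,\beta)$, then every equation of $\psi$ is a sum of target equations. Otherwise some world satisfies all target equations and falsifies $\psi$, and we can give it probability 1.

The answer to a membership query without $z$-atoms does not depend on $V$, by the change of variables $z\mapsto Vz$. The adversary answers these queries truthfully and rejects all others.

Consider a fixed equation containing a $z$-atom. Its atoms from $Y$ determine the only sum of target equations it could equal. The $z$-part of that sum has coefficient vector $\lambda V$, where $\lambda$ does not depend on $V$. For uniformly random $V$, this vector is either always zero or uniform among the non-zero vectors. So each rejection is wrong for at most a fraction $1/(2^n-1)$ of all $V$.

For $T\subseteq\{1,\dots,n\}$, let $Z_T=\{c\}\cup\{a_i\mid i\in T\}\cup\{b_i\mid i\notin T\}$, and let $\varphi_T$ state that the atoms of $Z_T$ sum to 0. This is a sum of $n+1$ target equations. By the union bound, every $t_V$ entails $e_T=(\varphi_T,\ 1-(n+1)\varepsilon)$.

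**Claim 9.1.** A confirmed hypothesis $h$ that entails $e_T$ has a member whose set of atoms is $Z_T$.

*Proof.* Let $\omega_y$ be the world in which only $y$ is true. In the two distributions below, all remaining mass goes to the world in which every atom is false.

Let $\mu$ give mass $2\varepsilon$ to $\omega_c$ and mass $\varepsilon$ to $\omega_y$ for each other $y\in Z_T$. Then $\mu(\varphi_T)=1-(n+2)\varepsilon$, so $\mu$ violates some $(\psi,\beta)\in h$. Let $Z\subseteq Y$ be the set of atoms of $\psi$. The world $\omega_y$ falsifies $\psi$ iff $y\in Z$.

The distribution giving mass $\varepsilon$ to $\omega_y$ for every $y\in Y$ satisfies $t_V$, and hence satisfies $(\psi,\beta)$. Therefore
$$\varepsilon|Z|\ \le\ 1-\beta\ <\ \mu(\neg\psi)=\varepsilon\,\bigl(|Z\cap Z_T|+|Z\cap\{c\}|\bigr).$$
This forces $c\in Z\subseteq Z_T$. An equation of $\psi$ containing $c$ is a sum of target equations in which the linearly independent forms $v_i$ cancel. It thus contains one of $a_i,b_i$ for every $i$, and so $Z=Z_T$. ∎

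For fewer than $2^n-1$ steps, the adversary can answer each equivalence query by some $e_T$, and all its answers are correct for some $V$. Signature, targets and counterexamples have size polynomial in $n$. ∎

## 4 Polynomial Time Reduction

We now prove the upper bound that matches Theorem 7. Under the minimum, the formulas of value at least $\beta$ are the consequences of one classical KB. Persia and Ozaki [2020] can therefore run one copy of a classical learner per valuation and forward its membership queries. For other calculi, the formulas of value at least $\beta$ form a union of theories, and forwarded answers need not agree with any classical target. We first count these theories.

A *cut* of $t$ is a set $s\subseteq t$ with $w(s)>0$ such that adding any further member of $t$ lowers the weight. Every subset of positive weight extends to a cut of the same weight. Hence $t\models(\varphi,\beta)$ iff $s^*\models\varphi$ for some cut $s$ with $w(s)\ge\beta$.

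**Lemma 10.** If $\otimes$ has finite breadth $r$, then a graded KB $t$ with $m$ members has at most $(m+1)^r$ cuts, and they can be listed in polynomial time.

*Proof.* Let $s$ be a cut. Choose $s_0\subseteq s$ with at most $r$ members and $w(s_0)=w(s)$. We show that
$$s=s_0\cup\{(\varphi,\alpha)\in t\mid w(s_0)\otimes\alpha=w(s_0)\}.$$
If $(\varphi,\alpha)\in s\setminus s_0$, then $w(s)\le w(s_0)\otimes\alpha\le w(s_0)$, so equality holds throughout. If $(\varphi,\alpha)\in t\setminus s$, then $w(s_0)\otimes\alpha=w(s)\otimes\alpha<w(s)$. Thus $s$ is determined by $s_0$, for which there are at most $(m+1)^r$ choices. ∎

The learner does not know the cuts, so it cannot assign one to each copy of the classical learner in advance. Instead, it lets the questions of each copy narrow down the choice.

**Lemma 11.** Let $\otimes$ have finite breadth and let $\Lambda$ be conjunction-closed. If $\mathfrak F(\Lambda)$ is polynomial time learnable, then so is $\mathfrak F_\otimes(\Lambda)$. If $\mathfrak F(\Lambda)$ is in PTimeL, then so is $\mathfrak F_\otimes(\Lambda)$.

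*Proof.* Let $A$ be a learner for $\mathfrak F(\Lambda)$ with a monotone polynomial time bound $q$, and let $t$ be the graded target. We maintain *threads* $(A_j,\beta_j,\chi_j)$, each consisting of a copy of $A$, a valuation and a formula of $\Lambda$. To *test* $\varphi$ in thread $j$, we ask the membership query $(\chi_j\wedge\varphi,\beta_j)$. If the answer is 'yes', we replace $\chi_j$ by $\chi_j\wedge\varphi$.

Each membership query of $A_j$ is answered by a test in thread $j$. When $A_j$ submits a hypothesis $K_j$, it is paused. Its members have been confirmed by tests, so $\chi_j\models K_j$.

Initially there are no threads. Whenever all threads are paused, we submit the set $h$ of all pairs $(\chi_j,\beta_j)$. On a counterexample $(\varphi,\gamma)$, we compute $\beta=\mathrm{val}(\varphi,t)\ge\gamma$ (Lemma 5). We then test $\varphi$ in the threads with $\beta_j=\beta$ until a test succeeds.

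- If the test succeeds in thread $j$, we resume $A_j$ with the counterexample $\varphi$.
- If no test succeeds, we start a new thread with a fresh copy of $A$, valuation $\beta$ and formula $\varphi$.

For the analysis, let $\mathcal C_j$ be the set of cuts $s$ with $w(s)\ge\beta_j$ and $s^*\models\chi_j$.

**Claim 11.1.** At all times the sets $\mathcal C_j$ are non-empty and pairwise disjoint. For every $s\in\mathcal C_j$, all answers given so far to $A_j$ are correct for the classical target $s^*$.

*Proof.* When thread $j$ is created, $\beta_j=\mathrm{val}(\chi_j,t)$. So $\mathcal C_j$ is non-empty, and all its cuts have weight exactly $\beta_j$. Afterwards $\mathcal C_j$ can only shrink.

A test of $\varphi$ succeeds iff some cut in $\mathcal C_j$ entails $\varphi$. After a success, $\mathcal C_j$ consists of exactly those cuts. After a failure it is unchanged, and none of its cuts entails $\varphi$. So $\mathcal C_j$ stays non-empty, and the membership answers are correct for all remaining cuts.

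Suppose $\varphi$ is passed to $A_j$ as a counterexample. Before the test, $\chi_j\not\models\varphi$, since otherwise $h\models(\varphi,\gamma)$. Hence $K_j\not\models\varphi$. After the test, every cut in $\mathcal C_j$ entails $\varphi$. So $\varphi$ is a positive counterexample for each of them.

Finally, consider a thread created for $\varphi$ and $\beta$. Its cuts have weight $\beta$, so they do not belong to any thread with another valuation. They entail $\varphi$, so they do not belong to any older thread with valuation $\beta$, where the test of $\varphi$ has just failed. ∎

Since each $\mathcal C_j$ is non-empty, $t$ entails every member of $h$. By the claim and Lemma 10, there are at most $M=(m+1)^r$ threads, where $m$ is the number of members of $t$ and $r$ is the breadth.

The history of each $A_j$ is a legal run on a target of size at most $|t|$. So it has at most $Q=q(|\Sigma|+|t|+|e|)$ steps. Each $\chi_j$ is therefore a conjunction of at most $Q+1$ formulas, each of size at most $Q+|e|$. Every counterexample creates or advances a thread, so there are at most $M(Q+1)$ counterexamples. The procedure thus obtains 'yes' in polynomial time.

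For the last statement, Lemma 10 reduces graded entailment to polynomially many classical entailment checks. ∎

**Example 12.** Under the nilpotent minimum, let $t=\{(a\wedge b,0.5),(a\wedge c,0.5)\}$. Since $0.5\otimes0.5=0$, each member forms a cut by itself. The counterexample $(a,0.2)$ creates a thread with valuation 0.5 and formula $a$, which is compatible with both cuts. If its copy of $A$ asks about $b$, the answer is 'yes', and the thread becomes committed to the first cut. A subsequent question about $c$ is answered 'no', even though $t\models(c,0.5)$. If $(c,0.5)$ later arrives as a counterexample, it creates a second thread, which is committed to the other cut. ◁

We can now state the classification.

**Theorem 13.** Let $\otimes$ be a calculus.

1. $\mathfrak F_\otimes(\Lambda)$ is polynomial time learnable for every $\Lambda$ with $\mathfrak F(\Lambda)$ in PTimeL iff $\otimes=\min$.
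2. The following are equivalent:
   - (a) $\otimes$ has finite breadth;
   - (b) $\mathfrak F_\otimes(\Lambda)$ is polynomial time learnable for every conjunction-closed $\Lambda$ with $\mathfrak F(\Lambda)$ in PTimeL;
   - (c) $\mathfrak F_\otimes(\Lambda_{\rm H})$ is polynomial time learnable;
   - (d) $\mathfrak F_\otimes(\Lambda_\wedge)$ is polynomial time learnable.

*Proof.* The main theorem of Persia and Ozaki [2020] states that a *safe* framework, meaning one whose hypothesis space is closed under subsets, is in PTimeL iff its possibilistic extension is. Every $\mathfrak F(\Lambda)$ is safe, and its hypothesis space contains the unions of hypotheses formed in their proof. This gives one direction of Point 1, and Theorem 6 gives the other.

In Point 2, (a) implies (b) by Lemma 11. The languages $\Lambda_{\rm H}$ and $\Lambda_\wedge$ are conjunction-closed, and their classical frameworks are in PTimeL; for $\Lambda_\wedge$ it suffices to query each atom. So (b) implies (c) and (d). Each of these implies (a) by Theorem 7. ∎

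Together with Point 2 of Lemma 4, this characterises possibilistic logic among the continuous calculi.

**Corollary 1.** Graded Horn formulas are polynomial time learnable under a continuous calculus iff that calculus is the minimum.

When hypotheses can be evaluated in polynomial time, equivalence queries can be replaced by random samples [Angluin, 1988]. Lemma 11 therefore has a consequence for probably approximately correct (PAC) learning.

**Corollary 2.** If $\otimes$ has finite breadth, $\Lambda$ is conjunction-closed and $\mathfrak F(\Lambda)$ is in PTimeL, then $\mathfrak F_\otimes(\Lambda)$ is PAC learnable with membership queries in polynomial time.

## 5 Conclusion

Among t-norm calculi, the transfer of polynomial time learnability characterises possibilistic logic. When conjunctions are available, the exact requirement is weaker: the degree of a conclusion must be determined by boundedly many of its premises. Calculi without this property fail already on conjunctions of atoms, although they still allow individually graded Horn clauses to be learned.

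Our lower bounds concern learners whose hypotheses are graded KBs in the language of the target. For probability we have refuted transfer in general, but we have not determined whether probabilistic Horn theories are polynomial time learnable.
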